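# A Short Proof of Stability for Markovian Stochastic Programs with Locally Lipschitz Value Functions

Claude

*Autonomous unpublished manuscript*

Numerical methods for Markovian stochastic programs replace the data process by a simpler one. For value functions that are locally Lipschitz in the data, uniformly in the resource state, Wozabal (2023) bounds the resulting error by Fortet-Mourier distances between transition probabilities. We prove this theorem, with the same constants, from one substitution and the monotonicity of optimal values in the profits. The proof needs no optimal decisions and no stage-by-stage error estimate. We also give a single argument that verifies the Lipschitz hypothesis for deterministic feasible sets and for linear problems with fixed recourse and nonempty, uniformly bounded feasible sets, provided that profits and transition kernels are locally Lipschitz of compatible orders. In the linear case, this avoids the sensitivity analysis of optimal solutions and removes a moment growth assumption.

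## 1. Introduction

A multi-stage stochastic program can rarely be solved for the process $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ that models its data. One solves it for a substitute $\tilde{\boldsymbol\xi}$, such as a scenario tree or a scenario lattice, and relies on a stability theorem to control the change in the optimal value.

For two stages, such theorems follow from the method of probability metrics (Rachev and Römisch 2002). With more stages, the flow of information matters as well, which has led to the filtration distance (Heitsch et al. 2006), the nested distance (Pflug and Pichler 2012), and a problem-specific distance for Markov processes (Kiszka and Wozabal 2022).

Our subject is the main result of Wozabal (2023, Theorem 2), which bounds the error by a weighted sum of expected Fortet-Mourier distances between the transition probabilities of $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$. Its proof runs backwards in time. In each stage it inserts an optimal decision of one problem into the other, splits the difference into a new and an inherited error, and then exchanges the two problems. Lin and Ruszczyński (2023, Theorem 4.1) use a similar splitting for risk evaluation in Markov systems. Related bounds for Markov decision processes are due to Müller (1997) and Bozkurt et al. (2024).

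The idea that we use instead, trading an error in the dynamics for a change in the rewards, is familiar in reinforcement learning. Yu et al. (2020), building on Luo et al. (2019), do this for each fixed policy. They use a telescoping lemma and occupation measures, and they assume that the value function of every policy is a multiple of a test function. The upper half of our argument is also a form of the usual proof that exploration bonuses give optimistic values (e.g., Azar et al. 2017). We make the trade directly in the optimality equations. Since the decisions do not affect the data process, the problems with a bonus and with a penalty can both be solved by inspection, and the two sides of the bound appear together.

To apply the bound, one must show that the value functions are locally Lipschitz. For linear problems, Wozabal (2023) does so through three lemmas, piecewise linear approximations of the value functions, and the estimates of Mangasarian and Shiau (1987) for optimal solution sets. We perturb feasible points instead, as in Hinderer (2005) and Akian et al. (2020). Küchler (2008) had earlier derived continuity of recourse functions from a Fortet-Mourier condition on the conditional distributions.

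The paper makes three contributions.

1. We prove the stability theorem at full strength from two identities and one application of the definition of the metric. The hypotheses are the uniform local Lipschitz property of the true value functions and the inclusion of the approximate state spaces in the true ones. The original proof is already short, so the gain here lies in the steps that are no longer needed.

2. We derive Theorems 3 and 5 of Wozabal (2023), which verify the Lipschitz property for deterministic feasible sets and for linear problems, from one induction. Most of the saving in length occurs here. As in that paper, profits and kernels must be locally Lipschitz of compatible orders, and linear problems must have nonempty, uniformly bounded feasible sets. No separate moment growth condition is needed.

3. We show by an example that the remaining criterion of that paper, Theorem 4 on compactly supported data, needs stronger hypotheses, and we give hypotheses that suffice.

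Section 2 fixes the setting. Section 3 proves the bound and then the criteria for its hypothesis. Section 4 concludes.

**Notation:** Random vectors are printed in bold. Every finite-dimensional space carries a fixed norm $\|\cdot\|$. For $p\ge1$ we put
$$m(\xi)=\max(1,\|\xi\|),\qquad w_p(\xi,\xi')=\max(1,\|\xi\|,\|\xi'\|)^{p-1}.$$
The letter $C$ denotes a finite constant that does not depend on states or decisions and may change from one occurrence to the next.

## 2. Setting and Preliminaries on Probability Metrics

Section 2.1 describes the two optimization problems and Section 2.2 the metric. Lemma 1 and the assumption in Section 2.3 are not used before Section 3.2.

### 2.1. The Markovian Problem and Its Approximation

Let $\boldsymbol\xi$ be a Markov process with Borel state spaces $\Xi_t\subseteq\mathbb R^{N_t}$, for instance the supports of the $\boldsymbol\xi_t$. We write $P_t(\cdot|\xi)$ for the distribution of $\boldsymbol\xi_{t+1}$ given $\boldsymbol\xi_t=\xi$, and
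$$P_tf(y,\xi)=\int f(y,\eta)\,P_t(d\eta|\xi).$$

In stage $t$, the decision maker knows the resource state $x\in Z_{t-1}\subseteq\mathbb R^{M_{t-1}}$ and the data $\xi\in\Xi_t$, chooses $y$ from a nonempty set $\mathcal X_t(x,\xi)\subseteq Z_t$, and earns $\Pi_t(y,\xi)$. The value functions are
$$V_t(x,\xi)=\sup_{y\in\mathcal X_t(x,\xi)}\big\{\Pi_t(y,\xi)+P_tV_{t+1}(y,\xi)\big\},\qquad t=1,\dots,T. \tag{1}$$
Here and in all similar recursions, the expectation term is zero for $t=T$.

A second Markov process $\tilde{\boldsymbol\xi}$, not necessarily discrete, has state spaces $\tilde\Xi_t$ and kernels $\tilde P_t$. Replacing $P_t$ by $\tilde P_t$ in (1) defines $\tilde V_t$. As is implicit in Wozabal (2023), both problems are taken to be well defined: the value functions and the expectations in their recursions are finite, and the integrands in the error bound (8) are measurable. The suprema need not be attained.

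**Assumption 1.** *For every $t$, we have $\tilde\Xi_t\subseteq\Xi_t$.*

This follows from the support condition in Wozabal (2023, Assumption 1). It allows us to evaluate $V_t$ and $P_t$ at the states of $\tilde{\boldsymbol\xi}$.

### 2.2. Fortet-Mourier Distances and Their Test Functions

Let $\mathrm{Lip}^p$ be the set of functions $f:\mathbb R^N\to\mathbb R$ with $|f(\xi)-f(\xi')|\le w_p(\xi,\xi')\|\xi-\xi'\|$ for all $\xi,\xi'$. The Fortet-Mourier distance of order $p$ is
$$d^p_{FM}(\mu,\nu)=\sup_{f\in\mathrm{Lip}^p}\Big|\int f\,d\mu-\int f\,d\nu\Big|. \tag{2}$$
Its arguments are always understood to be probability measures with finite $p$-th moments.

By the mean value theorem,
$$|m(\xi)^p-m(\xi')^p|\le p\,w_p(\xi,\xi')\|\xi-\xi'\|, \tag{3}$$
so $m^p/p\in\mathrm{Lip}^p$.

Test functions are defined on all of $\mathbb R^N$, whereas value functions may be defined only on a subset. The following lemma passes from one to the other. It can be skipped if the state spaces are the whole space.

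**Lemma 1.** *If $\Xi\subseteq\mathbb R^N$ is nonempty and $|f(\xi)-f(\xi')|\le K\,w_p(\xi,\xi')\|\xi-\xi'\|$ on $\Xi$, then $f$ has an extension in $2(p+1)K\cdot\mathrm{Lip}^p$.*

*Proof.* Put $\Phi(\xi)=m(\xi)^{p-1}\xi$ and $\rho(\xi,\xi')=\|\Phi(\xi)-\Phi(\xi')\|$. Let $\|\xi\|\ge\|\xi'\|$, and write $a=m(\xi)^{p-1}$ and $a'=m(\xi')^{p-1}$. Then
$$\Phi(\xi)-\Phi(\xi')=a(\xi-\xi')+(a-a')\xi'.$$
The norm of the last term is at most $a\|\xi\|-a'\|\xi'\|\le\rho(\xi,\xi')$. It is also at most $m(\xi)^p-m(\xi')^p\le pa\|\xi-\xi'\|$, by (3). Therefore
$$\tfrac12\,w_p(\xi,\xi')\|\xi-\xi'\|\le\rho(\xi,\xi')\le(p+1)\,w_p(\xi,\xi')\|\xi-\xi'\|.$$
By the left inequality, $f$ is $2K$-Lipschitz for $\rho$. The formula $\bar f(\xi)=\inf_{\eta\in\Xi}\{f(\eta)+2K\rho(\xi,\eta)\}$ of McShane (1934) extends it with the same constant, and the right inequality gives the claim. □

### 2.3. Continuity of the Transition Kernels

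The following is Assumption 2 of Wozabal (2023), where the order $q_t$ is called $p_t^C$.

**Assumption 2.** *For every $t<T$ there are $L_t^C>0$ and $q_t\ge1$ with*
$$d^{q_t}_{FM}\big(P_t(\cdot|\xi),P_t(\cdot|\xi')\big)\le L_t^C\,w_{q_t}(\xi,\xi')\|\xi-\xi'\|,\qquad\xi,\xi'\in\Xi_t. \tag{4}$$

## 3. A Short Proof of the Error Bound

Section 3.1 contains the complete proof of the main theorem. Section 3.2 verifies its hypothesis for concrete classes of problems.

### 3.1. The Stability Theorem

The hypothesis of uniform local Lipschitz continuity is that, for $t=2,\dots,T$ and all $x\in Z_{t-1}$,
$$V_t(x,\cdot)\text{ agrees on }\Xi_t\text{ with a function in }L_t\cdot\mathrm{Lip}^{p_t}. \tag{5}$$

We keep the process $\tilde{\boldsymbol\xi}$ fixed and vary the profits. For profits $g=(g_1,\dots,g_T)$, let $W[g]$ be the sequence of value functions on $Z_{t-1}\times\tilde\Xi_t$ defined by
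$$W_t(x,\xi)=\sup_{y\in\mathcal X_t(x,\xi)}\big\{g_t(y,\xi)+\tilde P_tW_{t+1}(y,\xi)\big\}, \tag{6}$$
whenever the integrals exist in $[-\infty,\infty]$. Thus $\tilde V=W[\Pi]$. Since $W[g]$ is built from $g$ by finitely many sums, integrals and suprema, all of which preserve order,
$$g\le g'\quad\Longrightarrow\quad W[g]\le W[g']. \tag{7}$$

**Theorem 1 (Wozabal 2023, Theorem 2).** *Suppose that Assumption 1 and (5) hold. Then, for all $t<T$, $x\in Z_{t-1}$ and $\xi\in\tilde\Xi_t$,*
$$|V_t(x,\xi)-\tilde V_t(x,\xi)|\le\sum_{s=t+1}^TL_s\,\mathbb E\Big[d^{p_s}_{FM}\big(P_{s-1}(\cdot|\tilde{\boldsymbol\xi}_{s-1}),\tilde P_{s-1}(\cdot|\tilde{\boldsymbol\xi}_{s-1})\big)\,\Big|\,\tilde{\boldsymbol\xi}_t=\xi\Big]. \tag{8}$$

*Proof.* Call the right-hand side $b_t(\xi)$, and set
$$r_t=P_tV_{t+1}-\tilde P_tV_{t+1},\qquad\delta_t(\xi)=L_{t+1}\,d^{p_{t+1}}_{FM}\big(P_t(\cdot|\xi),\tilde P_t(\cdot|\xi)\big),$$
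with $b_T=r_T=\delta_T=0$. By (2) and (5), we have $|r_t(y,\xi)|\le\delta_t(\xi)$.

Substituting $P_tV_{t+1}=r_t+\tilde P_tV_{t+1}$ turns (1) into (6) with $g=\Pi+r$. Hence $V=W[\Pi+r]$ on the states of $\tilde{\boldsymbol\xi}$.

By the Markov property, $b_t=\delta_t+\tilde P_tb_{t+1}$. This identity does not involve the decision, so it can be added to or subtracted from the recursion for $\tilde V$. Hence $\tilde V\pm b=W[\Pi\pm\delta]$, also where $b$ is infinite. Now (7) gives
$$\tilde V-b=W[\Pi-\delta]\;\le\;\underbrace{W[\Pi+r]}_{=\,V}\;\le\;W[\Pi+\delta]=\tilde V+b.\qquad\square$$

*Remark 1.* The statement in Wozabal (2023) also lists Assumption 2, which is not needed once (5) is known. It is printed with $V_t$ evaluated at $\xi_t$ and $\tilde V_t$ at $\tilde\xi_t$, but it is proved there for equal arguments. This is the necessary reading, because the right-hand side vanishes when the two processes coincide. For distinct arguments and $t\ge2$, condition (5) adds the term $L_tw_{p_t}(\xi_t,\tilde\xi_t)\|\xi_t-\tilde\xi_t\|$.

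*Remark 2.* The metric enters only through $|r_t|\le\delta_t$. The proof is therefore unchanged if $\mathrm{Lip}^p$ is replaced in (2) and (5) by any other class of integrable test functions.

### 3.2. Verifying the Lipschitz Hypothesis

It is easiest to treat both arguments of $V_t$ together. Call a function $f$ *$p$-regular* if, on its domain,
$$|f(x,\xi)-f(x',\xi')|\le C\,w_p(\xi,\xi')\big(\|x-x'\|+\|\xi-\xi'\|\big). \tag{9}$$
This property is preserved under addition and under an increase of $p$.

Call $\mathcal X_t$ *Lipschitz* if, for all $(x,\xi),(x',\xi')\in Z_{t-1}\times\Xi_t$ and all $y\in\mathcal X_t(x,\xi)$, some $y'\in\mathcal X_t(x',\xi')$ satisfies
$$\|y-y'\|\le C\big(\|x-x'\|+\|\xi-\xi'\|\big). \tag{10}$$
Let $Y_t\subseteq Z_t$ be the union of all feasible sets of stage $t$.

**Theorem 2.** *Let Assumption 2 hold, and let $p_t\ge q_t\ge p_{t+1}\ge1$ for $t<T$. Then (5) holds for suitable constants $L_t$ in each of the following cases.*

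*(a) For every $t$, the map $\mathcal X_t$ is Lipschitz and $\Pi_t$ is $p_t$-regular on $Y_t\times\Xi_t$.*

*(b) For every $t$, the set $\mathcal X_t(x,\xi)$ does not depend on $\xi$, and $\Pi_t$ satisfies (9) on $Y_t\times\Xi_t$ with $p=p_t$ whenever the first arguments are equal.*

*Proof.* For (a), we show by backward induction that $V_t$ is $p_t$-regular. Lemma 1 then gives (5).

*Expectation.* Let $t<T$ and $q=q_t$. By the induction hypothesis, $V_{t+1}$ is $q$-regular. Fix $\xi^0\in\Xi_t$. Applying (4) to the test function $m^q/q$ gives
$$P_tm^q(\xi)\le P_tm^q(\xi^0)+qL_t^C\,w_q(\xi,\xi^0)\|\xi-\xi^0\|\le C\,m(\xi)^q.$$
By Jensen's inequality,
$$P_tm^{q-1}(\xi)\le\big(P_tm^q(\xi)\big)^{(q-1)/q}\le C\,m(\xi)^{q-1}. \tag{11}$$
By Lemma 1, the functions $V_{t+1}(y',\cdot)$ have extensions in $C\cdot\mathrm{Lip}^q$. Changing first the decision and then the distribution, we get
$$|P_tV_{t+1}(y,\xi)-P_tV_{t+1}(y',\xi')|\le C\,P_tm^{q-1}(\xi)\,\|y-y'\|+C\,d^q_{FM}\big(P_t(\cdot|\xi),P_t(\cdot|\xi')\big).$$
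By (11) and (4), $P_tV_{t+1}$ is $q$-regular. So the objective $Q_t=\Pi_t+P_tV_{t+1}$ is $p_t$-regular on $Y_t\times\Xi_t$. For $t=T$, this holds by hypothesis, since $Q_T=\Pi_T$.

*Maximization.* Given $y\in\mathcal X_t(x,\xi)$, choose $y'\in\mathcal X_t(x',\xi')$ as in (10). Then
$$Q_t(y,\xi)-V_t(x',\xi')\le Q_t(y,\xi)-Q_t(y',\xi')\le C\,w_{p_t}(\xi,\xi')\big(\|x-x'\|+\|\xi-\xi'\|\big).$$
Taking the supremum over $y$ and using symmetry shows that $V_t$ is $p_t$-regular.

For (b), run the same argument with $x'=x$ and $y'=y$ throughout. This choice of $y'$ is feasible because $\mathcal X_t$ does not depend on $\xi$. □

If the profits have orders $p_t^\Pi$, then part (b) with $p_t=\max(q_t,p_t^\Pi)$ for $t<T$ and $p_T=p_T^\Pi$ is Theorem 3 of Wozabal (2023).

We turn to linear problems with fixed recourse, that is,
$$\Pi_t(y,\xi)=\langle\pi_t(\xi),y\rangle,\qquad\mathcal X_t(x,\xi)=\{y:A_ty\le T_tx+R_t\xi\}. \tag{12}$$
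The only polyhedral fact we need is a classical consequence of the error bound of Hoffman (1952). For completeness, we prove it by Fourier-Motzkin elimination.

**Lemma 2.** *For every matrix $A$ there is a constant $H$ with the following property. If $Ay\le c$ and the system $Az\le c'$ is solvable, then it has a solution $y'$ with $\|y-y'\|\le H\|c-c'\|$.*

*Proof.* We use induction on the number of variables, the case of no variables being trivial. Write $y=(u,v)$ with $v\in\mathbb R$. The rows of $Ay\le c$ take the forms
$$\alpha_i(u,c)\le v,\qquad v\le\beta_j(u,c),\qquad\gamma_k(u,c)\le0,$$
with linear functions determined by $A$. A vector $u$ extends to a solution exactly when $\alpha_i\le\beta_j$ and $\gamma_k\le0$ for all $i,j,k$. This is a system $A'u\le Bc$, where $A'$ and $B$ depend only on $A$.

The induction hypothesis gives $u'$ with $A'u'\le Bc'$ and $\|u-u'\|\le C\|c-c'\|$. Let $v'$ be the point nearest to $v$ in the nonempty, possibly unbounded interval with endpoints $\max_i\alpha_i(u',c')$ and $\min_j\beta_j(u',c')$. The point $v$ lies in the corresponding interval for $(u,c)$, and each finite endpoint has moved by at most $C\|c-c'\|$. Hence $|v-v'|\le C\|c-c'\|$, and $y'=(u',v')$ is as required. □

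**Theorem 3.** *Consider problem (12) with nonempty feasible sets and bounded sets $Y_t$. Suppose that, for some $p_t^\pi\ge1$ and all $\xi,\xi'\in\Xi_t$,*
$$\|\pi_t(\xi)\|\le C\,m(\xi)^{p_t^\pi-1},\qquad\|\pi_t(\xi)-\pi_t(\xi')\|\le C\,w_{p_t^\pi}(\xi,\xi')\|\xi-\xi'\|. \tag{13}$$
*Let Assumption 2 hold with $q_1\ge\dots\ge q_{T-1}$ and $q_t\ge\max_{s\ge t}p_s^\pi$. Then (5) holds with $p_t=q_t$ for $t<T$ and $p_T=p_T^\pi$. Under Assumption 1, the bound (8) follows.*

*Proof.* Lemma 2 with $c=T_tx+R_t\xi$ shows that $\mathcal X_t$ is Lipschitz. Moreover,
$$\Pi_t(y,\xi)-\Pi_t(y',\xi')=\langle\pi_t(\xi),y-y'\rangle+\langle\pi_t(\xi)-\pi_t(\xi'),y'\rangle.$$
By (13) and the boundedness of $Y_t$, the profit $\Pi_t$ is $p_t$-regular on $Y_t\times\Xi_t$. Theorem 2(a) applies. □

*Remark 3.* Theorem 3 is Theorem 5 of Wozabal (2023) with the same orders, but without condition (19) of that paper on the growth of conditional moments. Its role is played by (11), which is a consequence of Assumption 2.

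Theorem 4 of Wozabal (2023) asserts (5) under Assumption 2 for compactly supported data, continuous profits, and bounded feasible sets given by constraints that are jointly convex in the decision and the data. These hypotheses are not sufficient.

*Example 1.* Let $T=2$ and $\Pi_1=0$, with deterministic $\boldsymbol\xi_1$ and a single feasible first-stage decision. Let $\boldsymbol\xi_2$ be uniform on $[0,1]$, and put
$$\Pi_2(y,\xi)=y,\qquad\mathcal X_2(x,\xi)=\{y\in\mathbb R:y^2-\xi\le0\}.$$
All the hypotheses just listed hold, but $V_2(x,\xi)=\sqrt\xi$ violates (5).

Now obtain $\tilde{\boldsymbol\xi}_2$ by moving the mass of $[0,\varepsilon]$ to $0$. The optimal value changes by $\frac23\varepsilon^{3/2}$, while the Fortet-Mourier distance of any order is at most $\varepsilon^2/2$. So no constant $L_2$ makes (8) true for all $\varepsilon$.

*Remark 4.* Theorem 2(a) covers convex constraints under a uniform Slater condition, by the classical argument of Robinson (1975). Keep Assumption 2, the ordering of the exponents, and the $p_t$-regularity of the profits. Let $Y_t$ be bounded and $\mathcal X_t(x,\xi)=\{y:f_t(y,x,\xi)\le0\}$, where the real-valued function $f_t$ is convex in $y$ and $\ell$-Lipschitz in $(x,\xi)$. Suppose there is $\gamma>0$ such that every state $(x',\xi')$ admits a point $\bar y$ with $f_t(\bar y,x',\xi')\le-\gamma$.

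For $y\in\mathcal X_t(x,\xi)$ and $\varepsilon=\ell(\|x-x'\|+\|\xi-\xi'\|)$, we have $f_t(y,x',\xi')\le\varepsilon$. By convexity, $y'=(\gamma y+\varepsilon\bar y)/(\gamma+\varepsilon)$ lies in $\mathcal X_t(x',\xi')$, and $\|y-y'\|\le\varepsilon\operatorname{diam}(Y_t)/\gamma$. This is (10), so (5) holds.

## 4. Conclusion

The true value functions solve the approximate problem exactly once its profits are corrected. Under the Lipschitz hypothesis (5), the correction is bounded by a quantity that does not depend on the decisions, and the stability theorem follows from monotonicity. Under the conditions of Theorem 2, the hypothesis itself holds because expectation and maximization both preserve inequality (9). For linear problems with fixed recourse, the only additional ingredient is the Lipschitz dependence of a nonempty polyhedron on its right-hand side.

## References

M. Akian, J.-P. Chancelier, and B. Tran. Tropical dynamic programming for Lipschitz multistage stochastic programming. arXiv:2010.10619, 2020.

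M.G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *International Conference on Machine Learning*, 2017.

B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang. Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813, 2024.

H. Heitsch, W. Römisch, and C. Strugarek. Stability of multistage stochastic programs. *SIAM Journal on Optimization*, 17(2):511–525, 2006.

K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research*, 62(1):3–22, 2005.

A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

A. Kiszka and D. Wozabal. A stability result for linear Markovian stochastic optimization problems. *Mathematical Programming*, 191:871–906, 2022.

C. Küchler. On stability of multistage stochastic programs. *SIAM Journal on Optimization*, 19(2):952–968, 2008.

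Z. Lin and A. Ruszczyński. An integrated transportation distance between kernels and approximate dynamic risk evaluation in Markov systems. arXiv:2311.06645, 2023.

Y. Luo, H. Xu, Y. Li, Y. Tian, T. Darrell, and T. Ma. Algorithmic framework for model-based deep reinforcement learning with theoretical guarantees. In *International Conference on Learning Representations*, 2019.

O.L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 25(3):583–595, 1987.

E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

A. Müller. How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research*, 22(4):872–885, 1997.

G.Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 22(1):1–23, 2012.

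S.T. Rachev and W. Römisch. Quantitative stability in stochastic programming: The method of probability metrics. *Mathematics of Operations Research*, 27(4):792–818, 2002.

S.M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.

D. Wozabal. Stability of Markovian stochastic programming. Preprint, Optimization Online, 2023.

T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. In *Advances in Neural Information Processing Systems*, 2020.
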